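# Near-Optimal Branch Trees for Non-Relational Equivalence Verification of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric path enumeration proves that two neural networks (NNs) are ε-equivalent by splitting neurons until an over-approximation succeeds. Like other *non-relational* verifiers, it relaxes each NN separately and links the two only through their input. We ask how small the resulting branch tree can be.

Our contribution has four parts. First, we show that non-relational branch trees correspond to max-min formulas of affine functions. Secondly, we prove unconditional lower bounds for every pair of NNs within ε of a strongly convex function of $I$ inputs. Splitting only the first over-approximated neuron, or refining one NN after the other, needs $\Omega(\epsilon^{-I/2})$ leaves, even with an oracle. For $I\ge2$, every non-relational proof needs $\Omega(1/\epsilon)$ leaves. Thirdly, for the function $\lVert x\rVert^2/I$ we construct NNs for which splitting backwards from the output needs only $(I\log(1/\epsilon))^{O(1)}/\epsilon$ leaves. Finally, for this function and fixed $I\ge3$, we show that with a large constant number $r$ of rounds between the two NNs, the best exponent of $1/\epsilon$ over all pairs is $1+\Theta(1/r)$.

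## I. Introduction

When a neural network (NN) in a safety-critical system is replaced by a compressed or retrained version, one would like a proof that the two behave alike. Teuber et al. [1] extended Geometric Path Enumeration (GPE) [2] to this problem. Their tool NNEquiv propagates a set through one NN and then through the other. If the over-approximation is too coarse, it splits the first over-approximated neuron. Later neurons are avoided because they may be *ghost splits*, which look unstable only because of earlier approximation errors.

The same paper studies the resulting branch tree. An oracle variant, NNEquiv-O, stops every path at the earliest possible node and serves as the yardstick for refinement heuristics. The paper sets aside whether another order of splits gives a smaller tree, and it examines the dependence on ε experimentally.

We answer both questions for a natural task. Our lower bounds depend only on the function that the NNs approximate, so no choice of architecture or training avoids them. Our construction shows that the oracle can be exponentially far from the smallest tree.

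### A. Contribution

Our running task is $q(x)=\lVert x\rVert_2^2/I$ on $[0,1]^I$. Our contributions are as follows:

- **(C1)** We relate non-relational branch trees to max-min formulas. Leaves correspond to leaves, and rounds between the NNs correspond to depth (Theorem 1).
- **(C2)** For all NNs within ε of a strongly convex task, we show that first-split refinement and sequential refinement each force $\Omega(\epsilon^{-I/2})$ leaves. For $I\ge2$, no non-relational proof has fewer than $\Omega(1/\epsilon)$ (Theorems 2 and 3).
- **(C3)** We construct NNs for $q$ that attain the bound $1/\epsilon$ up to a factor $(I\log(1/\epsilon))^{O(1)}$. The construction extends to Lipschitz tasks with shallow Boolean circuits (Theorems 5 and 6).
- **(C4)** For $q$ and fixed $I\ge3$, we determine the trade-off between rounds and size up to constants. In particular, $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ rounds are necessary and sufficient for size $\epsilon^{-1}\,\mathrm{polylog}(1/\epsilon)$ (Theorems 4 and 6).

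**Table I.** Number of leaves for NNs within ε of $q$. Here $r_0$ is an absolute constant.

| Refinement | Lower bound (every pair) | Upper bound (some pair) |
|---|---|---|
| First-split or sequential | $(52\epsilon)^{-I/2}$ | $\lceil\epsilon^{-1/2}\rceil^I$ |
| $r$ rounds (fixed $I\ge3$ and $r\ge r_0$, small ε) | $\Omega(\epsilon^{-1-1/(3r+2)})$ | $\epsilon^{-1-4/r}$ |
| Any non-relational ($I\ge2$) | $1/(3\pi I\epsilon)$ | $(I\log(1/\epsilon))^{O(1)}/\epsilon$ |

### B. Overview

Section II fixes notation and reviews related work. Section III defines branch trees and connects them to formulas. Section IV gives the lower bounds and Section V the construction. The proof of the lower bound for $r$ rounds is in the Appendix.

## II. Preliminaries & Related Work

### A. Feed-Forward NNs and Equivalence

We consider feed-forward ReLU NNs with input set $X=[0,1]^I$ and one output. An NN $\mathcal N$ computes the function $g_{\mathcal N}$. For several outputs, our lower bounds apply to each coordinate.

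**Definition 1 (ε-Equivalence [3], [4]).** Two NNs $\mathcal R$ and $\mathcal T$ are ε-equivalent if $|g_{\mathcal R}-g_{\mathcal T}|<\epsilon$ on $X$.

This property consists of two one-sided claims, which we prove separately. Unless stated otherwise, the claim is $g_{\mathcal R}-g_{\mathcal T}<\epsilon$. A lower bound for this claim is also a lower bound for trees that check both claims at once.

A *task* is a continuous function $g:X\to\mathbb R$. An NN is *within ε* of $g$ if $|g_{\mathcal N}-g|\le\epsilon$ on $X$. A task is *λ-strongly convex* if $g-\frac\lambda2\lVert x\rVert_2^2$ is convex. For $q$ we have $\lambda=2/I$. Logarithms are to base 2.

### B. Refinement in Geometric Path Enumeration

A *split* of a neuron $n=\mathrm{ReLU}(z)$ distinguishes the cases $n=z\ge0$ and $n=0\ge z$. Unsplit neurons are relaxed. We only use that the standard triangle relaxation [16] contains the constraints $n\ge0$ and $n\ge z$.

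If no predecessor of a neuron is over-approximated, its split is a hyperplane in the input space. We speak of *first-split refinement* when only such splits are made, in any order. It includes exact GPE and the refinement strategies of [1], among them NNEquiv-O. Choosing where to stop in a given tree has also been studied by Ren et al. [7].

### C. Related Work

Deciding ε-equivalence is coNP-complete [1], [5], and parameterized hardness is known for NN verification [8]. These are worst-case results whose running-time consequences rest on complexity assumptions. Mao et al. [9] prove that multi-neuron relaxations are incomplete and study completeness through convex partitions or added neurons.

*Relational* verifiers bound differences between corresponding neurons [4], [5] or split on such differences [6]. Their advantage over separate relaxations has been observed experimentally. They lie outside our model, and Theorem 3 gives a reason for this advantage.

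Our tools have well-known origins. Theorem 1 adapts feasible interpolation [10], [11], which has also been applied to integer branch-and-bound [12], and the game of Karchmer and Wigderson [13]. Every continuous piecewise affine function on $X$ has a max-min representation [14]. The rate $\epsilon^{-I/2}$ for convex pieces is classical [15], and Theorem 2 transfers it to verification. We are not aware of earlier versions of the near-linear formulas in Theorem 5 or of the trade-off in Theorem 4.

## III. Branch Trees and Max-Min Formulas

### A. Branch Trees

For $A\subseteq X$, let $H_{\mathcal N}(A)$ be the convex hull of $\{(x,g_{\mathcal N}(x)):x\in A\}$. This is the tightest convex relaxation of $\mathcal N$ on $A$.

**Definition 2 (Certificate).** A pair $(A,B)$ of subsets of $X$ is *verified* if $y-y'<\epsilon$ whenever $(x,y)\in H_{\mathcal R}(A)$ and $(x,y')\in H_{\mathcal T}(B)$. A *certificate* is a finite family of verified pairs whose intersections $A\cap B$ cover $X$. It is *convex* if every pair has the form $(P,P)$ with $P$ convex.

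**Definition 3 (Branch Tree).** A branch tree is a finite rooted tree whose nodes $v$ carry pairs $(A_v,B_v)$, with $(X,X)$ at the root. Each inner node belongs to one NN.

- The children of an $\mathcal R$-node $v$ keep $B_v$, and the union of their first sets is $A_v$.
- The children of a $\mathcal T$-node $v$ keep $A_v$, and the union of their second sets is $B_v$.
- The pair at every leaf is verified.

The *size* of the tree is its number of leaves. It has *$r$ rounds* if the inner nodes on each path from the root form at most $r$ runs of nodes of the same NN. It is *sequential* if no $\mathcal R$-node lies below a $\mathcal T$-node.

The sets are arbitrary, so splits on any neuron, ghost or not, are allowed. The leaves of a branch tree form a certificate.

### B. Verifiers Covered by the Model

First-split refinement ends with polytopes $P$ that cover $X$. On each of them, convex relaxations of the two NNs prove the claim. It therefore yields a convex certificate with one pair per path.

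More generally, suppose a verifier keeps convex constraints on the variables of $\mathcal R$ that hold for all executions on a set $A$, and likewise for $\mathcal T$ and $B$. The two systems share only $x$. Call their conjunction with $y_{\mathcal R}-y_{\mathcal T}\ge\epsilon$ the *joint relaxation*.

Every point of $H_{\mathcal R}(A)$ extends to a convex combination of executions, which satisfies the constraints of $\mathcal R$. The same holds for $\mathcal T$. Hence $(A,B)$ is verified whenever the joint relaxation is infeasible. A neuron split is a node of the tree. Two further operations cost at most two extra leaves each.

- **Input splits.** Split first $A$ and then $B$ by the same halfspace and its complement. The two mixed pairs are verified because their hulls have no $x$ in common.
- **Bound tightening.** Suppose the joint relaxation implies a linear inequality on the variables of $\mathcal R$. Split off the inputs in $A$ whose execution violates it. All convex combinations of these executions violate it too, so this child is verified. Inequalities for $\mathcal T$ are symmetric, and those on $x$ alone are applied to both NNs.

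For such verifiers, a lower bound on the tree size therefore bounds the number of splits and LP calls, up to a constant factor.

### C. From Trees to Formulas and Back

A *max-min formula* is a tree with affine functions at its leaves and max or min gates of any fan-in. Its *size* is the number of leaves. Its *depth* is the largest number of gates on a path.

**Lemma 1 (Sandwich).** Take a tree as in Definition 3, without the condition on its leaves. Let $Y\subseteq X$ and $g^-,g^+:Y\to\mathbb R$. Suppose each leaf $v$ has an affine function $\ell_v$ with $\ell_v\ge g^-$ on $A_v\cap Y$ and $\ell_v\le g^+$ on $B_v\cap Y$. Put max gates at the $\mathcal R$-nodes and min gates at the $\mathcal T$-nodes. The resulting formula $\varphi$ satisfies $g^-\le\varphi\le g^+$ on $Y$.

*Proof.* We show by induction that the subformula $\varphi_v$ at any node $v$ satisfies the two conditions stated for leaves. At an $\mathcal R$-node, a point of $A_v\cap Y$ belongs to the first set of some child, so the maximum is at least $g^-$ there. A point of $B_v\cap Y$ belongs to the second set of every child, so the maximum is at most $g^+$ there. The case of a $\mathcal T$-node is symmetric. ∎

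**Lemma 2 (Separation).** If $(A,B)$ is verified, there is an affine function $\ell$ such that one of the following holds:

1. $g_{\mathcal R}\le\ell$ on $A$ and $\ell\le g_{\mathcal T}+\epsilon$ on $B$.
2. $\ell$ is not constant, $\ell\ge0$ on $A$, and $\ell\le0$ on $B$.

*Proof.* If $A$ or $B$ is empty, a constant satisfies case 1. Otherwise the convex sets $H_{\mathcal R}(A)$ and $H_{\mathcal T}(B)+\{(0,t):t\ge\epsilon\}$ are nonempty and disjoint. Hence some nonzero functional $\langle a,x\rangle+\beta y$ is at most $c$ on the first and at least $c$ on the second. The second set is unbounded upwards, so $\beta\ge0$. If $\beta>0$, then $\ell=(c-\langle a,x\rangle)/\beta$ gives case 1. If $\beta=0$, then $\ell=c-\langle a,x\rangle$ gives case 2. ∎

**Theorem 1 (Tree-Formula Correspondence).**

1. Suppose $(\mathcal R,\mathcal T)$ has a branch tree of size $S$ with $r$ rounds. Then there is a formula $\varphi$ of size $S$ and depth at most $r$ with $g_{\mathcal R}\le\varphi\le g_{\mathcal T}+\epsilon$ on $X$, except on finitely many slabs whose volume in $X$ can be made arbitrarily small.
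2. Every formula of size $S$ and depth $r$ is computed on $X$ by a ReLU NN $\mathcal N$ with at most $S-1$ unstable neurons. For $\mathcal R=\mathcal T=\mathcal N$ and any $\epsilon>0$, each one-sided claim has a branch tree of size $S$ with $r$ rounds. This tree uses only neuron splits, and the triangle relaxation verifies its leaves.

*Proof.* For part 1, apply Lemma 2 to each leaf. In case 2, remove a thin slab around $\{\ell=0\}$ from $X$ and multiply $\ell$ by a large constant. Outside the slab, the inequalities of case 1 then hold. Apply Lemma 1 and merge adjacent gates of the same type.

For part 2, make all gates binary and use
$$\max(a,b)=a+\mathrm{ReLU}(b-a),\qquad \min(a,b)=a-\mathrm{ReLU}(a-b).$$
Values are carried to later layers by neurons whose bias is so large that interval bounds show them to be active. The constraints $n\ge0$ and $n\ge z$ imply that a relaxed max gate is at least both of its arguments. A relaxed min gate is at most both. Splitting the neuron of a gate makes the gate equal to one argument.

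We descend from the output. At gate $v$, with copies $v_{\mathcal R}$ and $v_{\mathcal T}$, we maintain that the constraints imply
$$y_{\mathcal R}\le v_{\mathcal R}\quad\text{and}\quad y_{\mathcal T}\ge v_{\mathcal T}.$$
At a max gate we split the copy in $\mathcal R$. In the branch where $v_{\mathcal R}$ equals its argument $a_{\mathcal R}$, we get $y_{\mathcal R}\le a_{\mathcal R}$ and $y_{\mathcal T}\ge v_{\mathcal T}\ge a_{\mathcal T}$. At a min gate we split the copy in $\mathcal T$, and the argument is symmetric. At a leaf $\ell$ we obtain $y_{\mathcal R}-y_{\mathcal T}\le\ell(x)-\ell(x)=0$. For the other claim, exchange the NNs. ∎

The same tree works if the leaf functions of $\mathcal T$ are perturbed by less than ε on $X$.

## IV. Lower Bounds on the Branch Tree

### A. First-Split and Sequential Refinement

NNEquiv splits only first candidates, and it processes one NN after the other. Either choice alone makes the exponent grow with the dimension.

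**Theorem 2 (Convex and Sequential Proofs).** Let $\mathcal R$ and $\mathcal T$ be within ε of a λ-strongly convex task. Every convex certificate and every sequential branch tree has size at least
$$\left(\frac{\lambda I}{103\,\epsilon}\right)^{I/2}.$$
For $q$, this is at least $(52\epsilon)^{-I/2}$.

*Proof.* In a convex certificate, consider the sets $A=P$. In a sequential tree, consider the set $A$ at the first $\mathcal T$-node or leaf of each path. In both cases these sets cover $X$, and their number is at most the size.

Let $x_1,x_2\in A$ have midpoint $m$. Then $m\in B$ for some verified pair $(A,B)$. In the first case this follows from convexity. In the second, the leaves below the node $(A,X)$ have second sets that cover $X$. Thus
$$\tfrac12\big(g_{\mathcal R}(x_1)+g_{\mathcal R}(x_2)\big)-g_{\mathcal T}(m)<\epsilon .$$
Replacing both NNs by the task and using strong convexity gives $\frac\lambda8\lVert x_1-x_2\rVert_2^2<3\epsilon$.

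By the isodiametric inequality, the closure of $A$ has at most the volume of a ball of radius $\sqrt{6\epsilon/\lambda}$. The unit ball has volume at most $(2\pi e/I)^{I/2}$, and $12\pi e<103$. ∎

The exponent is attained. Let $\mathcal R=\mathcal T$ replace each $x_i^2$ in $q$ by its interpolant on $\lceil\epsilon^{-1/2}\rceil$ equal intervals. Exact GPE then has $\lceil\epsilon^{-1/2}\rceil^I$ paths.

### B. Arbitrary Refinement

**Lemma 3 (Shells).** Let $f$ be continuous and λ-strongly convex on a compact convex subset of the plane. For every $t$, the set $\{t\le f\le t+w\}$ has area at most $2\pi w/\lambda$.

*Proof.* Use polar coordinates around the minimizer of $f$. Along each ray, with radius $s$, the function $f-\lambda s^2/2$ is convex and has nonnegative derivative at $s=0$. It is therefore nondecreasing. So $s^2/2$ varies by at most $w/\lambda$ on the part of the ray inside the set. This bounds $\int s\,ds$, and we integrate over the angle. ∎

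**Theorem 3 (All Non-Relational Proofs).** Let $I\ge2$, and let $\mathcal R$ and $\mathcal T$ be within ε of a λ-strongly convex task $g$. Every certificate has at least $\lambda/(6\pi\epsilon)$ pairs.

*Proof.* Apply Lemma 2 to a pair $(A,B)$. In case 2, $A\cap B$ lies in a hyperplane. In case 1, we have $-2\epsilon\le g-\ell\le\epsilon$ on $A\cap B$. Fix all coordinates but two and apply Lemma 3 to $g-\ell$. This shows that $A\cap B$ lies in a set of volume at most $6\pi\epsilon/\lambda$. These sets must cover $X$. ∎

The theorem needs no tree structure, so reusing a verified pair in several branches does not help. It also holds for identical NNs.

The square function can be approximated within ε with $O(\log(1/\epsilon))$ neurons [17, Proposition 2]. Hence there are NNs with two inputs and $n$ neurons whose $2^{-\Theta(n)}$-equivalence to an exact copy needs $2^{\Omega(n)}$ verified pairs. A relational verifier sees at once that all differences vanish.

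### C. Refinement with Few Rounds

A sequential tree has two rounds. We now show that no constant number of rounds reaches the bound of Theorem 3.

**Theorem 4 (Rounds versus Size).** For every $I\ge3$ there is a constant $c_I>0$ with the following property. If $\mathcal R$ and $\mathcal T$ are within ε of $q$, then every branch tree with $r\ge1$ rounds has size at least
$$\frac{c_I}{r}\;\epsilon^{-1-\frac1{3r+2}} .$$

The full proof is in the Appendix. It assigns to each gate of the formula from Theorem 1 the inputs whose value is determined there. The volume of this set falls from about 1 at the root to $O(\epsilon)$ at a leaf, so it must drop sharply at some level. A child with a small share has to depart from $q$ before it reaches the nearby inputs of its siblings. This requires many breakpoints, and hence many leaves.

## V. Constructing Small Branch Trees

By Theorem 1, it suffices to approximate the task by a small formula.

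**Definition 4 (Circuit Depth of a Task).** A task $g:X\to[0,1]$ has *depth $d$ at precision $b$* if the following two conditions hold.

- It is 2-Lipschitz in the maximum norm.
- For every $4\le k\le b+5$, a Boolean circuit of fan-in two and depth $d$ maps the binary digits of $z\in\{0,\dots,2^k\}^I$ to a fixed-point number $G_k(z)$ with $k+2$ digits and $|G_k(z)-g(2^{-k}z)|\le2^{-k}$.

Multiplication, iterated addition and comparison have circuits of logarithmic depth [18]. So $q$ has depth $O(\log(Ib))$ at precision $b\ge2$.

**Theorem 5 (Small Formulas).** Let $g$ have depth $d$ at precision $b\ge2$. There is $d'=d+O(\log b)$ such that the following holds. For integers $\kappa,h\ge1$, put $n=\lceil(b+2)/\kappa\rceil$ and $t=\lceil d'/h\rceil$. Then some max-min formula is within $2^{1-b}$ of $g$ on $X$, has depth at most $2n+2t+2$, and has size at most
$$2^{\,b+\kappa+8}\;n\,(I+1)\;4^{\,2^ht}.$$

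### A. Proof of Theorem 5

We describe the tree as a deterministic protocol. Alice holds $x\in X$ and Bob holds $x'\in X$. Her messages are the $\mathcal R$-nodes and his are the $\mathcal T$-nodes. The sets at a node consist of the inputs consistent with the messages so far, and we omit messages that are never sent.

By Lemma 1, each leaf needs an affine function that is at least $g-2^{1-b}$ on Alice's set and at most $g+2^{1-b}$ on Bob's set.

The players compare their values of $g$, starting with the *least* significant digits. A late disagreement can occur in many ways, but it implies that the values are far apart. A coarse grid then separates the inputs cheaply. These two effects cancel.

*Step 1: Comparing digits.* Let $\gamma=2^bg$. Alice picks an integer $y\in[0,2^b]$ with $|\gamma(x)-y|\le\frac12$. Fix integers $0=k_0<\dots<k_n=b+2$ with gaps of at most κ, and let
$$L_j=y+2^{k_j}\mathbb Z .$$
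Before phase $j=0,\dots,n-1$, both players know $L_j$, and $\operatorname{dist}(\gamma(x'),L_j)\le2$. This holds for $L_0=\mathbb Z$. In phase $j$, Alice announces $L_{j+1}$. Bob answers whether $\operatorname{dist}(\gamma(x'),L_{j+1})\le2$.

Suppose he always agrees. The only element of $L_n$ within distance 2 of $[0,2^b]$ is $y$. So both players know $y$, and $|\gamma(x')-y|\le2$. The constant $2^{-b}y$ is a valid leaf function.

Otherwise, let $j$ be the phase in which he disagrees. Put $k=k_j\le b+1$ and $D=\max(2,2^{k-1})$. Some element of $L_j\setminus L_{j+1}$ is within 2 of $\gamma(x')$, and it has distance at least $2^k$ from $L_{j+1}$. Therefore
$$\operatorname{dist}(\gamma(x'),L_{j+1})\ge\max(2,2^k-2)\ge D,\qquad \operatorname{dist}(\gamma(x),L_{j+1})\le D/4 .\tag{1}$$

*Step 2: Choosing a grid.* Let $\eta=2^{k-b-5}$. We use the standard device of $I+1$ shifted grids (cf. [19]). Alice announces a shift
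$$\sigma\in\Big\{0,\tfrac{\eta}{I+1},\dots,\tfrac{I\eta}{I+1}\Big\}$$
such that every $x_i+\sigma$ has distance at least $\eta/(2I+2)$ from $\eta\mathbb Z$. Each coordinate excludes at most one shift, so one remains.

The players round their inputs to $z_i=\lfloor(x_i+\sigma)/\eta\rfloor$ and $z_i'=\lfloor(x_i'+\sigma)/\eta\rfloor$. These integers lie in $\{0,\dots,1/\eta\}$, and $\lVert\eta z-x\rVert_\infty<\eta$. With $G=G_{b+5-k}$, Definition 4 gives
$$|2^bG(z)-\gamma(x)|\le2^b\cdot3\eta\le3D/16 .$$
The same holds for $z'$ and $x'$. By (1), the predicate
$$\operatorname{dist}\big(2^bG(\cdot),L_{j+1}\big)\le D/2$$
is true for $z$ and false for $z'$. To evaluate it, compute $G$, subtract a constant, keep the low-order digits and compare with constants. It therefore has a circuit of depth $d'=d+O(\log b)$.

*Step 3: Finding a differing coordinate.* The players run the Karchmer-Wigderson game [13] on this circuit, $h$ levels at a time. They start at the output gate, where their values differ.

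Alice sends her values of the at most $2^h$ nodes that lie $h$ levels below the current gate or are inputs reached earlier. These values determine the gate. Bob can therefore name one of these nodes on which his value differs, and it becomes the current node.

After at most $t$ stages they reach an input digit. They then know a coordinate $i$ with $z_i\ne z_i'$. This step has at most
$$W=\big(2^{2^h}\cdot2^h\big)^t\le4^{\,2^ht}$$
transcripts.

*Step 4: Separating the inputs.* Alice sends $z_i$, which has at most $2/\eta=2^{b+6-k}$ possible values. Bob says whether $z_i'<z_i$ or $z_i'>z_i$. The leaf function, in the variable $\xi\in X$, is respectively
$$\frac{2I+2}{\eta}\,(\xi_i+\sigma-\eta z_i)\qquad\text{or}\qquad\frac{2I+2}{\eta}\,\big(\eta(z_i+1)-\xi_i-\sigma\big).$$
By the choice of σ, it is at least 1 on Alice's set. It is at most 0 on Bob's set. Since $0\le g\le1$, it is valid.

*Counting.* At most $2^{b+2}$ leaves are reached without a disagreement. There are at most $2^{k_{j+1}}$ transcripts that end with a disagreement in phase $j$. Each is followed by at most $(I+1)\,W\cdot2^{b+7-k_j}$ leaves. Since $k_{j+1}-k_j\le\kappa$, the size is at most
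$$2^{b+2}+n\,(I+1)\,W\,2^{b+\kappa+7}.$$
Step 1 takes at most $2n$ rounds. Steps 2 and 3 together take at most $2t$, and Step 4 takes two. Merging adjacent gates of the same type gives the stated depth. ∎

### B. Comparison with the Lower Bounds

**Theorem 6 (Small Branch Trees).** In each case below there is an NN $\mathcal N$ within ε of $q$ such that, for $\mathcal R=\mathcal T=\mathcal N$, both one-sided claims have the stated branch tree. The trees use only neuron splits and the triangle relaxation.

1. For all $I$ and $\epsilon\le1/4$, the tree has size $(I\log(1/\epsilon))^{O(1)}/\epsilon$ and $O\big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}+\log I\big)$ rounds.
2. There is an absolute constant $r_0$ such that, for fixed $I$, fixed $r\ge r_0$ and sufficiently small ε, the tree has $r$ rounds and size at most $\epsilon^{-1-4/r}$.

*Proof.* Let $b=\lceil\log(2/\epsilon)\rceil$, so that $d'=O(\log(Ib))$. We apply Theorem 5 and then part 2 of Theorem 1.

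For part 1, take $\kappa=\lceil\log b\rceil$ and $h=1$. Then $4^{2^ht}=(Ib)^{O(1)}$ and $n=O(b/\log b)$.

For part 2, we may assume $b\ge I$. Then $d'\le c\log b$ for an absolute integer $c$. Take $h=\lceil\frac12\log b\rceil$, so that $t\le2c$ and $4^{2^ht}=2^{O(\sqrt b)}$. Let $n_0=\lfloor r/2\rfloor-2c-1$ and $\kappa=\lceil(b+2)/n_0\rceil$. The depth is at most $2n_0+4c+2\le r$, and the size is at most $2^{b(1+1/n_0)+O(\sqrt b)}$. For $r\ge r_0=8c+8$ we have $1/n_0<4/r$. ∎

Theorem 2 applies to these very NNs. At $\epsilon=1/208$, they have polynomial size in $I$ and a branch tree of polynomial size. NNEquiv-O needs at least $2^I$ paths on them. The small tree starts at the last neuron, whereas first-split refinement starts at the first.

For fixed $I\ge3$ and fixed $r\ge r_0$, Theorems 4 and 6 place the best exponent between $1+\frac1{3r+2}$ and $1+\frac4r$. Theorem 4 also shows that size $\epsilon^{-1}\,\mathrm{polylog}(1/\epsilon)$ requires $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ rounds. This matches part 1 of Theorem 6.

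### C. Limitations

Our upper bounds concern NNs that we construct, with weights as large as $O(I/\epsilon)$. They show that the lower bounds cannot be improved substantially, but they do not give small trees for an arbitrary trained pair.

Our lower bounds do not cover constraints that combine hidden neurons of both NNs. In Theorem 4, input splits and bound tightening across the NNs count towards the rounds, as in Section III-B.

## VI. Conclusion and Future Work

We related non-relational equivalence proofs to max-min formulas and determined how far the branch tree of GPE can shrink on a strongly convex task. With first-split or sequential refinement, the exponent of $1/\epsilon$ is $I/2$. Giving up both lowers it to 1 on suitable NNs, and for $I\ge2$ no non-relational proof does better.

It remains to find the exact exponent for small numbers of rounds, starting with three. It would also be useful to know whether training or compression can produce NNs on which splitting backwards from the output is as effective as in our construction.

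## Appendix

### A. Rounds versus Size

**Theorem 4 (restated).** Let $I\ge3$, and let $\mathcal R$ and $\mathcal T$ be within ε of $q$. Every branch tree with $r\ge1$ rounds has size $S\ge c_I\,r^{-1}\epsilon^{-1-1/(3r+2)}$.

*Proof.* Let $f(x)=\lVert x\rVert_2^2$ and $\delta=2I\epsilon$. Apply Theorem 1 and multiply the formula by $I$. This gives a formula $\varphi$ of size $S$ and depth at most $r$ with $|\varphi-f|\le\delta$ on a set $Y\subseteq X$ of volume at least $0.9$. All sets below are semialgebraic and hence measurable.

*Shells.* For affine $\ell$, let $Z_\ell=\{x\in X:|f(x)-\ell(x)|\le\delta\}$. By Lemma 3, every two-dimensional plane meets $Z_\ell$ in area at most $2\pi\delta$. Put $C=2\pi I^{I/2}$. For every slab Σ of width $w$,
$$\operatorname{vol}Z_\ell\le2\pi\delta,\qquad\operatorname{vol}(Z_\ell\cap\Sigma)\le C\delta w.\tag{2}$$
For the second bound, choose orthonormal coordinates whose third axis is normal to Σ, and slice parallel to the first two axes. The third coordinate ranges over an interval of length $w$. Each remaining coordinate ranges over an interval of length at most $\sqrt I$. This is where we need $I\ge3$.

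Let $K=CS\delta$. The shells of the leaves cover $Y$, so $K\ge0.9$.

*Paths.* For $x\in Y$, descend from the root, always to the first child that attains the value of the gate. Let $\ell_x$ be the leaf function reached, so that $x\in Z_{\ell_x}$.

For a node $v$, let $E_v$ be the set of $x\in Y$ whose path contains $v$. Let $\mu_v=\operatorname{vol}E_v$, and let $m_v$ be the number of leaves in the subformula $\varphi_v$. On $E_v$ we have $\varphi_v=\varphi$. Over the nodes of one level, the $\mu_v$ sum to at most 1 and the $m_v$ sum to at most $S$.

Define
$$\rho=\frac1{10K},\qquad s_0=50K\delta,\qquad\mu^*=8\cdot10^4\,rK^2\delta .$$
Call $v$ *heavy* if $\mu_v\ge\mu^*$. By (2), no leaf is heavy. For heavy $v$, let
$$\Delta_v=\frac{40\,r\,s_0}{\mu_v}=\frac{2000\,rK\delta}{\mu_v}.$$
Then $s_0\le\Delta_v\le\rho/4<1$.

*Discarding exceptional points.* Call $x\in Y$ *flat* if $|\partial_1(f-\ell_x)(x)|<\rho$. For each leaf, this condition describes a slab of width ρ. By (2), the flat points have volume at most $SC\delta\rho=0.1$.

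Let $e_1$ be the first unit vector. Call $x\in E_v$ *isolated* at a heavy node $v$ if one of the two segments
$$\{x+se_1:s_0\le s\le\Delta_v\},\qquad\{x-se_1:s_0\le s\le\Delta_v\}$$
misses $E_v$.

On a line parallel to $e_1$, take two points that are isolated on the same side and lie within distance $\Delta_v$. Their distance is less than $s_0$, since otherwise one would lie in the segment of the other. So each interval of length $\Delta_v$ contains measure at most $s_0$ of such points, for each side. At most $2/\Delta_v$ such intervals cover $[0,1]$.

The points isolated at $v$ therefore have volume at most $4s_0/\Delta_v=\mu_v/(10r)$. Summing over at most $r$ levels of gates gives at most $0.1$.

Let $Y'$ consist of the points of $Y$ that are neither flat nor isolated at any heavy node. Then $\operatorname{vol}Y'\ge0.7$.

*Claim.* If $u$ is a child of a heavy node $v$, then
$$\operatorname{vol}(Y'\cap E_u)\le2C\,m_u^2\,\delta\,\Delta_v.\tag{3}$$

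Let $x\in Y'\cap E_u$. Since $x$ is not isolated at $v$, each of its two segments contains a point of $E_v$. Between these two points, $\partial_1(f-\ell_x)$ differs from its value at $x$ by at most $2\Delta_v\le\rho/2$. As $x$ is not flat, this derivative keeps its sign and has absolute value at least $\rho/2$.

Hence $f-\ell_x$ rises by at least $s_0\rho/2=2.5\delta$ from $x$ to one of the two points, and it falls by at least as much to the other. We have $|f-\ell_x|\le\delta$ at $x$, and $|f-\varphi_v|\le\delta$ at both points. So $\ell_x>\varphi_v$ at one of them and $\ell_x<\varphi_v$ at the other.

If $v$ is a max gate, then $\varphi_u\le\varphi_v$ everywhere. If it is a min gate, then $\varphi_u\ge\varphi_v$ everywhere. In either case $\varphi_u$ differs from $\ell_x$ at one of the two points, say $x'$, while it equals $\ell_x$ at $x$.

Let $p$ be the last point on the segment from $x$ to $x'$ with $\varphi_u(p)=\ell_x(p)$. Arbitrarily close beyond $p$, the function $\varphi_u$ agrees with one fixed leaf function $\ell'\ne\ell_x$ of $\varphi_u$. By continuity, $\ell'(p)=\ell_x(p)$.

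Thus $x$ lies in $Z_{\ell_x}$ and within distance $\Delta_v$ of the hyperplane $\{\ell'=\ell_x\}$. There are at most $m_u^2$ pairs $(\ell_x,\ell')$, so (2) proves the claim.

*Volumes cannot drop quickly.* Let $\theta=1/(4\cdot10^5\,r^3K^3)<1$. Call the edge from $v$ to its child $u$ *steep* if $v$ is heavy and $\mu_u\le\theta\mu_v$.

The volume of $Y'\cap E_u$ is bounded both by $\mu_u$ and by (3). It is therefore bounded by their geometric mean. For a steep edge, this gives
$$\operatorname{vol}(Y'\cap E_u)\le m_u\sqrt{2C\delta\,\Delta_v\,\mu_u}\le m_u\,\delta\sqrt{4000\,CrK\theta}.$$
Over all edges, the $m_u$ sum to at most $rS$. Moreover, $S\delta\sqrt C\le K$. The points of $Y'$ whose path contains a steep edge thus have volume at most
$$rK\sqrt{4000\,rK\theta}=0.1 .$$

So some point has a path without steep edges. This path starts at volume at least $0.9$, has at most $r$ edges, and ends at a node that is not heavy. Its first such node has volume at least $0.9\,\theta^r$. Therefore $0.9\,\theta^r<\mu^*$, which gives
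$$\frac1\delta<9\cdot10^4\,rK^2\,\big(4\cdot10^5\,r^3K^3\big)^r\le(300\,rK)^{3r+2}.$$
We conclude that
$$S=\frac K{C\delta}\ge\frac{\delta^{-1-1/(3r+2)}}{300\,C\,r}.$$
Since $\delta=2I\epsilon$, the theorem follows with $c_I=1/(1200\,C\,I^2)$. ∎
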